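# One Certified Regression Is Necessary and Sufficient for Testing Conditional Invariance of Arbitrary Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the assumptions on a label $Y$ and a distractor $Z$ under which $X\perp\!\!\!\perp Z\mid Y$ can be tested for an unrestricted representation $X$. For any set of laws of $(Y,Z)$ on standard Borel spaces, a finite-sample valid and consistent test exists if and only if the regression from $Y$ to kernel features of $Z$ has honest $L^1$ confidence balls that shrink to zero. Whenever such a test exists, the CIRCE statistic with a threshold computed offline is one. For a bounded scalar feature of $Z$, the equivalence is exact: the dependence that tests must miss equals the limiting error bar that a consistent regression must carry. If $X$ takes finitely many values, CIRCE remains universal under arbitrary assumptions on both conditional laws.

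We also compare sample complexities, measuring dependence by covariance with a scalar residual. Any test, and any learner of invariant predictors for a nondegenerate target, yields an offline estimate of that residual at cubic cost in the sample size and a square-root loss in accuracy. For dominated models with overlap, the cost is quadratic and the loss is a constant factor. This exponent is optimal.

## 1 Introduction

Suppose we want features $\varphi(X)$ that predict a label $Y$ and satisfy $\varphi(X)\perp\!\!\!\perp Z\mid Y$ for a distractor $Z$. Pogodin et al. (2023) showed how to measure this condition with one regression, from $Y$ to features of $Z$, fitted before training. They called the measure CIRCE, and asked whether it can serve as a test.

The representation is the outcome of training, so it is natural to assume nothing about it. All prior knowledge is then a set $\mathcal P$ of possible laws of $(Y,Z)$. Some knowledge is indispensable, since without it no valid test has power (Shah & Peters, 2020). This leaves three questions.

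1. **Assumptions.** Known conditionals, smoothness and discreteness each make testing possible. Which models $\mathcal P$ do so in general?
2. **Methods.** Could another test, mini-batch penalty or learner avoid the regression, and succeed in a model where CIRCE cannot?
3. **Samples.** How much is lost by doing the difficult work offline, without seeing $X$?

The obvious answers to the first question are wrong. Consistent regression is possible in every model, including untestable ones. Uniformly consistent regression is impossible in some testable models. The right condition turns out to lie between the two: the regression must be able to *certify its own accuracy*.

Our main contribution is a reduction that runs CIRCE in reverse, turning an arbitrary test into a certified regression. We take holdout pairs $(Y_i,Z_i)$ and invent labels $x_i$ for them. The labels are chosen to correlate as strongly as possible with the regression residuals, while passing the test on small batches. The sign of the regression error is a function of $Y$, so it passes, and the optimum is at least the $L^1$ error. In the other direction, even labels optimized on the holdout set look, on a small batch, like a mixture of i.i.d. samples. They therefore cannot pass by overfitting. The argument needs no smoothness, convexity, overlap or domination.

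Section 2 gives the characterization and the sample complexity bounds. Section 3 reviews earlier work, and Section 4 works out examples. Proofs are in the appendices.

## 2 Certified regression and conditional independence

We first define tests and certificates. We then show that each can be built from the other, and finally count the samples this takes. From now on $X$ denotes the representation itself, except in Theorem 2.9.

### 2.1 Tests and certificates

All spaces are standard Borel, all functions are measurable, and samples are i.i.d. A *model* is any nonempty set $\mathcal P$ of laws of $(Y,Z)$. A law $Q$ of $(X,Y,Z)$ is *over* $\mathcal P$ if its $(Y,Z)$-marginal is in $\mathcal P$. Such a law is a *null* if $X\perp\!\!\!\perp Z\mid Y$, and an *alternative* otherwise. We write $Q^\perp$ for the conditionally independent law with the same $(X,Y)$- and $(Y,Z)$-marginals as $Q$.

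**Definition 2.1.** A test is a sequence of $[0,1]$-valued functions $T_n$ of $n$ triples. It is *valid* at level $\alpha\in(0,1)$ if $\mathbb E_QT_n\le\alpha$ for all $n$ and all nulls $Q$. It *detects* $Q$ if $\mathbb E_QT_n>\alpha$ for some $n$. It is *consistent* against $Q$ if $\mathbb E_QT_n\to1$.

Let $\phi,\chi,\psi$ be feature maps of $X,Y,Z$ into the unit balls of separable Hilbert spaces. We assume that each is *separating*: its integral against a nonzero finite signed measure is nonzero. Gaussian kernels have this property. Put
$$\mu_P(y)=\mathbb E_P[\psi(Z)\mid Y=y],\qquad \|f\|_P=\mathbb E_P\|f(Y)\|.$$

**Definition 2.2.** Let $\hat\mu$, with values in the unit ball, and $\hat r\ge 0$ be computed from $M$ holdout pairs. The pair $(\hat\mu,\hat r)$ is *honest* if
$$\delta_M:=\sup_{P\in\mathcal P}\Pr\nolimits_P\big(\|\hat\mu-\mu_P\|_P>\hat r\big)\to0 .$$
It is a *certified regression* if also $\hat r\to0$ in probability under each $P\in\mathcal P$. No rate is required.

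The CIRCE operator and its estimate on $B$ fresh triples are
$$C(Q)=\mathbb E_Q\big[\phi(X)\otimes\chi(Y)\otimes(\psi(Z)-\mu_P(Y))\big],$$
$$\hat C=\frac1B\sum_{i=1}^B\phi(X_i)\otimes\chi(Y_i)\otimes(\psi(Z_i)-\hat\mu(Y_i)).$$
The *CIRCE test* rejects if $\delta_M\le\alpha/2$ and
$$\|\hat C\|>\hat r+\sqrt{8/(\alpha B)}. \tag{1}$$
Its asymptotics are taken as $M,B\to\infty$.

### 2.2 Characterization of testable models

**Theorem 2.3.** For every model $\mathcal P$, the following are equivalent.

- (a) For $X\in\{\pm1\}$, some valid test detects every alternative.
- (b) $\mathcal P$ admits a certified regression.
- (c) For every space of values of $X$ and every $\alpha$, the CIRCE test with a suitable $(\hat\mu,\hat r)$ is valid and consistent against every alternative.

Condition (a) asks very little: $X$ is one bit, and the power need only exceed the level at one sample size. Yet it forces a regression with error bars, and this regression then serves all representations.

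There is an exact version for models that are only partly testable. Fix $h:\mathcal Z\to[-1,1]$ and let $m_P(y)=\mathbb E_P[h(Z)\mid Y=y]$. For $X\in\{\pm1\}$ and $Q$ with marginal $P$, define
$$D(Q)=\mathbb E_Q\big[X\,(h(Z)-m_P(Y))\big].$$
Note that $|D(Q)|\le1$, and that $D(Q)=0$ for nulls. Honesty for estimates of $m_P$ is defined as before.

**Theorem 2.4.** For every model $\mathcal P$ and every function $\rho:\mathcal P\to[0,\infty)$, the following are equivalent for $X\in\{\pm1\}$.

- (a) Some valid test detects every $Q$ over $\mathcal P$ with $D(Q)>\rho(Q_{YZ})$.
- (b) There is an honest pair $(\hat m,\hat r)$ such that $\|\hat m-m_P\|_P\to0$ and $(\hat r-\rho(P))_+\to0$ in probability, for each $P\in\mathcal P$.
- (c) For every $\alpha$, some valid test is consistent against every $Q$ over $\mathcal P$ with $|D(Q)|>\rho(Q_{YZ})$.

The same $\rho$ appears on both sides, with no constant lost.

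Both theorems come from Algorithm 1. We state it for a general observation $\omega\in\Omega$ and a finite label set $\mathcal X$. For a function $F$ of $n\le M$ labelled observations and a labelling $x\in\mathcal X^M$, let $U_F(x)$ be the average of $F((x_{i_1},\omega_{i_1}),\dots,(x_{i_n},\omega_{i_n}))$ over all tuples of distinct indices.

> **Algorithm 1: a confidence bound from a test**
>
> **Input:** holdout points $\omega_1,\dots,\omega_M$; functions $T_j:(\mathcal X\times\Omega)^{n_j}\to[0,1]$ for $j\ge1$; a level $\alpha$; a function $G:\mathcal X\times\Omega\to[-1,1]$.
>
> 1. Take the largest $J$ with $n:=J\max_{j\le J}n_j\le M^{1/4}$. If there is none, return $1$.
> 2. Define a test $S$ on $n$ points. It averages each $T_j$, $j\le J$, over $J$ disjoint blocks, and rejects if some average exceeds $\alpha+J^{-1/4}$.
> 3. Return
> $$\hat\Lambda(G)=\max_{x\in\mathcal X^M}\Big\{\frac1M\sum_{i}G(x_i,\omega_i)-2U_S(x)\Big\}+2Je^{-2\sqrt J}+4n\sqrt{\frac{\log M}{M}}.$$

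Let $\mathcal K(P)$ be the set of laws $Q$ on $\mathcal X\times\Omega$ with $\Omega$-marginal $P$ and $\mathbb E_QT_j\le\alpha$ for all $j$. These are the laws that the test never detects. Put $\Lambda_P(G)=\sup_{Q\in\mathcal K(P)}\mathbb E_QG$.

**Proposition 2.5.** For every $G$ and every $P$ with $\mathcal K(P)\neq\emptyset$,
$$\Pr\nolimits_P\big(\hat\Lambda(G)<\Lambda_P(G)\big)\le M^{-2},\qquad \hat\Lambda(G)\to\Lambda_P(G)\ \text{ in probability}.$$

To certify $\hat m$, we use $G=x(h(z)-\hat m(y))/2$ on fresh data and set $\hat r=\max\{0,2\hat\Lambda(G)\}$.

The proposition also handles assumptions on $X$. In that case the regression itself may be impossible to certify, and the relevant quantity is the bias it causes in $\hat C$:
$$b_Q(\hat\mu)=\mathbb E_Q\big[\phi(X)\otimes\chi(Y)\otimes(\mu_P(Y)-\hat\mu(Y))\big].$$

**Theorem 2.6.** Let $X$ take finitely many values, and let the nulls be an arbitrary nonempty set $\mathcal N$ of conditionally independent laws. Let the alternatives be all $Q\ne Q^\perp$ with $Q^\perp\in\mathcal N$. The following are equivalent.

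- (a) Some valid test detects every alternative.
- (b) From two independent size-$M$ samples, one of $(X,Y)$ and one of $(Y,Z)$, one can compute $(\hat\mu,\hat r)$ such that
$$\delta_M:=\sup_{Q\in\mathcal N}\Pr\nolimits_Q(\|b_Q(\hat\mu)\|>\hat r)\to0$$
and $\hat r\to0$ in probability under each $Q\in\mathcal N$.
- (c) For every $\alpha$, the CIRCE test with a suitable pair computed from such samples is valid and consistent against every alternative.

Thus the difficult part of testing can be done without observing $X$ and $Z$ together.

### 2.3 Sample complexity and invariant learning

For finite-sample bounds we use the test as a regularizer. For $v\in[-1,1]^M$, let $\bar U_T(v)$ be the mean of $U_T(x)$ over independent signs $x_i$ with means $v_i$, where $\omega_i=(Y_i,Z_i)$.

**Theorem 2.7.** Let $T$ be a $[0,1]$-valued function of $n\le M$ triples with $X\in\{\pm1\}$. Suppose that $\mathbb E_QT\le\alpha$ for all nulls, and $\mathbb E_QT\ge1/2$ for all $Q$ over $\mathcal P$ with $D(Q)\ge\epsilon$. Let
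$$\hat v\in\arg\min_{v\in[-1,1]^M}\ \frac1M\sum_i(h(Z_i)-v_i)^2+4\,\bar U_T(v).$$
Then, for every $P\in\mathcal P$,
$$\mathbb E\,\frac1M\sum_i(\hat v_i-m_P(Y_i))^2\le2\epsilon+4\alpha+30\,(n^3/M)^{1/4}.$$

The minimization is over all vectors, with no function class. So a mini-batch penalty that recognizes conditional independence already contains a regression method.

Let $n_{\rm test}(\epsilon)\ge1$ be the smallest sample size at which the nulls can be distinguished from $\{D\ge\epsilon\}$ with both errors at most $1/3$. Let $n_{\rm reg}(\epsilon)$ be the smallest holdout size at which some $[-1,1]$-valued estimator achieves
$$\sup_{P\in\mathcal P}\mathbb E\,|\hat m(Y,Z)-m_P(Y)|\le\epsilon$$
at a fresh pair.

Here the estimator may inspect $Z$, which is available whenever a residual is computed. This freedom is needed in general. If $\mathcal P$ consists of all laws under which $Z$ is a function of $Y$, testing is trivial, but predicting from $Y$ alone has no uniform rate.

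We say that $\mathcal P$ has *overlap* $c>0$ if there is one Markov kernel $\nu$ with $P(dz\mid y)\ge c\,\nu(dz\mid y)$ for all $P\in\mathcal P$ and $P_Y$-almost all $y$. Below, $C_0$ is a universal constant and $0<\epsilon\le1/2$.

**Theorem 2.8.** (i) For every model,
$$n_{\rm test}(23\epsilon)\le n_{\rm reg}(\epsilon)+C_0\epsilon^{-2},\qquad n_{\rm reg}(3\sqrt\epsilon)\le C_0\,n_{\rm test}(\epsilon)^3\,\epsilon^{-4}\log^3(1/\epsilon).$$

(ii) If $\mathcal P$ is dominated by a $\sigma$-finite measure and has overlap $c$, then
$$n_{\rm reg}(40\epsilon/c)\le C_0\,n_{\rm test}(\epsilon)^2\,\epsilon^{-4}\log^4(1/\epsilon),$$
and this is achieved by an estimator that does not inspect $Z$. The exponent $2$ cannot be lowered.

Finally, we turn to learning. Fix a target $t:\mathcal Y\to[-1,1]$, and let $R(\varphi)=\mathbb E(\varphi(X)-t(Y))^2$. A learner receives a class $\Phi$ of at most $K$ predictors with values in $[-1,1]$, including a constant. It may return any predictor $\hat\varphi$. Let $n_{\rm learn}(\epsilon,K)$ be the smallest sample size that, for every input space, every such class and every $Q$ over $\mathcal P$, allows
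$$\big|\mathbb E[\hat\varphi(X)(h(Z)-m_P(Y))]\big|\le\epsilon,$$
$$R(\hat\varphi)\le\min\{R(\varphi):\varphi\in\Phi,\ \varphi(X)\perp\!\!\!\perp Z\mid Y\}+\epsilon$$
to hold with probability at least $2/3$.

**Theorem 2.9.** For every model,
$$n_{\rm learn}(\epsilon,K)\le n_{\rm reg}(\epsilon/40)+C_0\epsilon^{-2}\log(2K).$$
Conversely, suppose $\operatorname{Var}_Pt(Y)\ge\sigma>0$ on $\mathcal P$. If $\epsilon\le\sigma^2/16$ and $K\ge\lceil4/\sigma\rceil^2$, then
$$n_{\rm test}(65\epsilon/\sigma^3)\le n_{\rm learn}(\epsilon,K).$$

Together with Theorem 2.8, this shows that for a nondegenerate target, uniform invariant learning is possible exactly when uniform estimation of the residual is.

## 3 Related work

The one-sided residual goes back to Daudin (1980), and its kernel form is due to Pogodin et al. (2023). Pogodin et al. (2024) study the bias that regression errors cause in kernel tests. The closest work is He et al. (2025). They give a valid and consistent test when the conditional mean embeddings are known, and locate the difficulty of kernel tests in estimating them. Our implications from regression to testing are of this familiar kind. The converses, which apply to every test in every model, are to our knowledge new.

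Other sufficient conditions include a known or approximately known conditional law (Candès et al., 2018; Berrett et al., 2020), smoothness (Neykov et al., 2021; Kim et al., 2022), and small products of regression errors (Shah & Peters, 2020). Abstract topological criteria for testability go back to Le Cam & Schwartz (1960). Boeken et al. (2026) give such criteria for finite-precision tests, and deduce that equicontinuity suffices for conditional independence. Sutherland (2026) rules out universally consistent tests with only pointwise level. The weak-* continuity in our Lemma A.3 also appears there, as Lemma 4.2.

Honest confidence balls were studied by Li (1989) and Robins & van der Vaart (2006). Barber (2020) showed that distribution-free confidence intervals for binary regression cannot shrink. Angelopoulos et al. (2024, Chapter 13) note that the hardness proofs for regression and for conditional independence share a technique. Theorem 2.3 makes the two problems equivalent within each model.

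Reductions from learning to refutation (Vadhan, 2017; Kothari & Livni, 2018) are similar in spirit to Theorem 2.8. Quadratic gaps between estimating a functional and learning a predictor are known in particular models (Kong & Valiant, 2018), as are sublinear discrete tests (Canonne et al., 2018).

Two of our tools are borrowed. Lemma A.1 is the conditioning argument of Montanari (2008) and Raghavendra & Tan (2012); see also Manurangsi & Raghavendra (2017). Lemma A.2 is a subsampling theorem for dense constraint satisfaction, in the line of Alon et al. (2003), Barak et al. (2011) and, for large arity, Bernasconi et al. (2026). We prove the versions we need on general probability spaces.

## 4 Examples

Throughout this section, $Z\in\{\pm1\}$ and $h(z)=z$.

### 4.1 Bounded but arbitrarily rough dependence

Let $Y$ be uniform on $[0,1]$, and assume only that $|m_P|\le\gamma$, for a known $\gamma\in(0,1]$. The smallest function admissible in Theorem 2.4 is
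$$\rho(P)=\gamma-\mathbb E_P[m_P(Y)^2]/\gamma .$$

For the upper bound, any $m,g\in[-\gamma,\gamma]$ satisfy $|m-g|\le\gamma-gm/\gamma$, by convexity in $m$. Clip a consistent $\hat m$ to this interval. Then $\|\hat m-m_P\|_P\le\gamma-\mathbb E[\hat m(Y)Z]/\gamma$. The right side can be estimated uniformly well on fresh data, and it tends to $\rho(P)$.

For the lower bound, take $s_k:[0,1]\to\{\pm1\}$ converging weak-* to $m_P/\gamma$. The nulls with $X=s_k(Y)$ and $\mathbb E[Z\mid Y]=\gamma s_k(Y)$ converge to the law $Q$ with
$$Q(x,z\mid y)=\tfrac14\,(1+xm_P(y)/\gamma)(1+\gamma xz).$$
By Lemma A.3, applied with label $(x,z)$, no valid test detects $Q$. Its marginal is $P$, and $D(Q)=\rho(P)$.

### 4.2 The quadratic gap

Let $Y$ be uniform on $\{1,\dots,k\}$ and $|m_P|\le1/2$. This model is dominated and has overlap $1/2$. The statistic
$$\frac1n\sum_iX_iZ_i-\frac{k}{n(n-1)}\sum_{i\ne j}\mathbf 1\{Y_i=Y_j\}X_iZ_j$$
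is unbiased for $D(Q)$. The kernel of its second term has second moment $k$ and one-point projections bounded by $1$. The variance is therefore $O(1/n+k/n^2)$, and $n_{\rm test}(\epsilon)=O(\sqrt k/\epsilon+\epsilon^{-2})$.

Now draw the values $m_P(y)=\pm1/2$ independently and uniformly. If $M\le k/2$, a fresh $Y$ is unseen with probability at least $1/2$. Given its $Z$, the two values of $m_P(Y)$ then have posterior probabilities $3/4$ and $1/4$. Every estimator thus has risk at least $1/8$, so $n_{\rm reg}(\epsilon)>k/2$ for $\epsilon<1/8$. Fixing a small $\epsilon$ and letting $k\to\infty$ proves the last claim of Theorem 2.8.

### 4.3 Certification without a uniform rate

Let $\mathcal P$ contain all laws with $Y\in\mathbb N$. By Section 4.2, $n_{\rm reg}(\epsilon)=\infty$ for $\epsilon<1/8$. A certified regression nevertheless exists: estimate the first $K$ cells, bound the mass of the others, and let $K$ grow slowly. So uniform learnability is not necessary in Theorem 2.3.

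## 5 Discussion

With an unrestricted representation, valid and consistent testing of conditional independence is possible in exactly those models that admit a regression with shrinking error bars. In this sense, the offline regression in CIRCE cannot be avoided by any other method.

Our reductions concern information, and we do not claim that they are computationally efficient. The threshold (1) is conservative: universality refers to validity and consistency, and not to optimal power at a given sample size. Without domination and overlap, we leave open where between $2$ and $3$ the optimal exponent lies. We also have not removed the finiteness assumption in Theorem 2.6.

# Appendices

## A Optimizing over labellings

Let $|\mathcal X|=q\ge2$. We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information, in nats.

**Lemma A.1.** Let $(x_i,\omega_i)_{i\le M}$ be exchangeable, and let $L+n-1\le M$. There is $k\in\{0,\dots,L-1\}$ with the following property. Put $\Xi=(x_i,\omega_i)_{i\le k}$ and $I=\{k+1,\dots,k+n\}$. Let $\kappa_\Xi(\cdot\mid\omega)$ be the law of $x_{k+1}$ given $\Xi$ and $\omega_{k+1}=\omega$. Then
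$$\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(x_I\mid\Xi,\omega_I)\,\Big\|\,\bigotimes_{i\in I}\kappa_\Xi(\cdot\mid\omega_i)\Big)\le\frac{n^2\log q}{L}.$$

*Proof.* Let $\eta_k=\mathsf H(x_{k+1}\mid\omega_{k+1},(x_i,\omega_i)_{i\le k})\in[0,\log q]$. By exchangeability, the left side equals $n\eta_k-\mathsf H(x_I\mid\Xi,\omega_I)$.

Expand the last entropy by the chain rule. Each of its $n$ terms can only decrease if we condition on all the other labels in $I$. It is therefore at least $n\eta_{k+n-1}$, and the left side is at most $n(\eta_k-\eta_{k+n-1})$. Telescoping gives
$$\sum_{k<L}(\eta_k-\eta_{k+n-1})\le(n-1)\log q,$$
so some $k<L$ satisfies the bound. ∎

**Lemma A.2.** Let $\omega_1,\dots,\omega_M$ be i.i.d. from $P$. Let $F$ be a function of $n\le M$ labelled points, with values in an interval of length $\ell$. With the supremum over laws $Q$ having $\Omega$-marginal $P$,
$$0\le\mathbb E\max_xU_F(x)-\sup_Q\mathbb E_QF\le3\ell\sqrt{\log q}\,(n^3/M)^{1/4}.$$

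*Proof.* Drawing the labels independently from $Q(\cdot\mid\omega_i)$ gives the lower bound. The upper bound is trivial if $M<16n$, so assume $M\ge16n$.

Choose $x$ uniformly among the maximizers. The sequence $(x_i,\omega_i)$ is then exchangeable, and $\mathbb E\max U_F=\mathbb EF((x_i,\omega_i)_{i\in I})$ for any $n$ indices $I$. Apply Lemma A.1 with $L=\lceil\sqrt{nM}\rceil$, so that $k\le\sqrt{nM}\le M/4$.

The labels in $\Xi$ may carry information about later points, but only a little. Since the $\omega_i$ are independent,
$$\mathsf I(\Xi;\omega_{>k})=\mathsf I(x_{\le k};\omega_{>k}\mid\omega_{\le k})\le k\log q .$$
The indices above $k$ contain at least $M/(2n)$ disjoint blocks of size $n$. The $\omega$'s in different blocks are independent, so their mutual informations with $\Xi$ sum to at most $k\log q$. By exchangeability these informations are equal. Hence $\mathsf I(\Xi;\omega_I)\le2nk\log q/M$.

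Compare the law of $(\Xi,\omega_I,x_I)$ with the law in which, given $\Xi$, the block is i.i.d. from $Q_\Xi=P(d\omega)\kappa_\Xi(x\mid\omega)$. By the chain rule, their divergence is at most
$$\frac{2nk\log q}{M}+\frac{n^2\log q}{L}\le3\log q\,\sqrt{n^3/M}.$$
Under the second law, the mean of $F$ is at most $\sup_Q\mathbb E_QF$. Pinsker's inequality finishes the proof. ∎

**Lemma A.3.** Identify the laws $Q$ having $\Omega$-marginal $P$ with their conditional probabilities $\kappa\in L^\infty(P)^q$. This set is weak-* compact, and $Q\mapsto\mathbb E_QF$ is continuous on it for every bounded function $F$ of finitely many labelled points.

*Proof.* The set is bounded and weak-* closed, so it is compact by the Banach–Alaoglu theorem. The expectation is a finite sum of terms
$$\int F\big((x_i,\omega_i)_{i\le n}\big)\prod_i\kappa(x_i\mid\omega_i)\,dP^n.$$
Such a term is continuous when $F$ is a product of functions of single points. Linear combinations of products are dense in $L^1(P^n)$. Since $0\le\kappa\le1$, the resulting approximation is uniform in $\kappa$. ∎

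*Proof of Proposition 2.5.* As $M\to\infty$, also $J\to\infty$. Let $a_J=Je^{-2\sqrt J}$. Hoeffding's inequality gives

- $\mathbb E_QS\le a_J$ for $Q\in\mathcal K(P)$;
- $\mathbb E_QS\ge1-a_J$ for $Q$ in the set $O_J=\{Q:\max_{j\le J}\mathbb E_QT_j>\alpha+2J^{-1/4}\}$.

Put $w_J=\sup_Q(\mathbb E_QG-2\mathbb E_QS)$, over all $Q$ with marginal $P$. The first bound gives $w_J\ge\Lambda_P(G)-2a_J$.

Fix $\epsilon>0$. By Lemma A.3, the set $\{Q:\mathbb E_QG\ge\Lambda_P(G)+\epsilon\}$ is compact. It is disjoint from $\mathcal K(P)$, so the increasing open sets $O_J$ cover it. Hence it lies in $O_J$ for all large $J$. On this set,
$$\mathbb E_QG-2\mathbb E_QS\le-1+2a_J\le\Lambda_P(G)+2a_J.$$
Off this set, the same expression is at most $\Lambda_P(G)+\epsilon$. Therefore $w_J\to\Lambda_P(G)$.

Let $A$ be the maximum in Algorithm 1. It equals $\max_xU_F(x)$ for $F=G(x_1,\omega_1)-2S$, whose range has length at most $4$. Since $n\le M^{1/4}$, Lemma A.2 gives
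$$w_J\le\mathbb EA\le w_J+12\sqrt{\log q}\,M^{-1/16}.$$
Changing one $\omega_i$ changes $A$ by at most $4n/M$. By McDiarmid's inequality, each one-sided deviation of $A$ from its mean by more than $4n\sqrt{\log M/M}$ has probability at most $M^{-2}$. This deviation tends to zero, and both claims follow. ∎

## B Proofs of the characterizations

We sometimes use a fixed number of independent holdout samples of size $M$. Splitting one sample gives the same asymptotic statements.

We also use a universally consistent regression estimate. Take refining finite partitions of $\mathcal Y$ that generate its $\sigma$-algebra, with at most $\sqrt M$ cells at stage $M$, and average the responses in each cell. For bounded scalar or Hilbert-valued responses, the expected $L^1$ estimation error is $O(M^{-1/4})$. The approximation error vanishes by martingale convergence.

### B.1 From certificates to tests

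The operator $C(Q)$ is the integral of $\phi\otimes\chi\otimes\psi$ against $Q-Q^\perp$. Suppose it is zero. The separating property, applied to one variable at a time, lets us replace each feature map by the indicator of an arbitrary measurable set. So $Q$ and $Q^\perp$ agree on rectangles. Thus $C(Q)=0$ if and only if $Q=Q^\perp$.

Given the holdout data, $\hat C$ has mean $C(Q)+b_Q(\hat\mu)$ and mean squared deviation at most $4/B$. Also $\|b_Q(\hat\mu)\|\le\|\hat\mu-\mu_P\|_P$.

Assume (b) of Theorem 2.3 or Theorem 2.6. Under a null, Markov's inequality shows that (1) holds with probability at most $\delta_M+\alpha/2$, so the test is valid. Under an alternative $Q$, the holdout data and the bias are the same as under $Q^\perp$. Hence $\hat r\to0$ and $b_Q(\hat\mu)\to0$ in probability, while $\|\hat C\|\to\|C(Q)\|>0$. This proves (b)⇒(c) in both theorems.

For Theorem 2.4, replace $\|\hat C\|$ in (1) by $|B^{-1}\sum_iX_i(h(Z_i)-\hat m(Y_i))|$. Validity follows in the same way. The statistic tends to $|D(Q)|$, and the threshold is at most $\rho(P)+o_P(1)$, which proves (b)⇒(c).

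In all three theorems, (c)⇒(a) is immediate. It remains to prove (a)⇒(b).

### B.2 Proof of Theorem 2.4

Fit a universally consistent $\hat m$ on one sample. Run Algorithm 1 on another, with the given test and $\omega=(Y,Z)$. Put
$$G_g(x,y,z)=\tfrac12x(h(z)-g(y)),\qquad\hat r=\max\{0,2\hat\Lambda(G_{\hat m})\}.$$

*Honesty.* Fix $P\in\mathcal P$ and condition on $\hat m$. The law with $X=\operatorname{sign}(m_P(Y)-\hat m(Y))$, where $\operatorname{sign}0=1$, is a null. It therefore belongs to $\mathcal K(P)$, and so $2\Lambda_P(G_{\hat m})\ge\|\hat m-m_P\|_P$. By Proposition 2.5, coverage fails with probability at most $M^{-2}$.

*Radius.* From the definition of $\hat\Lambda$,
$$2\,|\hat\Lambda(G_{\hat m})-\hat\Lambda(G_{m_P})|\le\frac1M\sum_i|\hat m(Y_i)-m_P(Y_i)|,$$
which tends to zero in probability. By Proposition 2.5, $2\hat\Lambda(G_{m_P})$ converges to $\sup_{Q\in\mathcal K(P)}D(Q)$. No member of $\mathcal K(P)$ is detected, so this supremum is at most $\rho(P)$. ∎

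### B.3 Proof of Theorem 2.3

Choose an orthonormal basis $(e_j)$ of the feature space of $Z$, padded with zeros if the dimension is finite. Let $\Pi_K$ project onto the first $K$ coordinates. Apply Section B.2 to each $h_j=\langle e_j,\psi\rangle$, with $\rho=0$. This gives pairs $(\hat m_j,\hat r_j)$ with failure probabilities at most $M^{-2}$, and with $\hat r_j\to0$.

Let $\tau_K(z)=\|\psi(z)-\Pi_K\psi(z)\|$, and define
$$R_K=\sum_{j\le K}\hat r_j+\frac1M\sum_i\tau_K(Z_i)+\sqrt{\frac{\log M}{M}}.$$
By Hoeffding's inequality and a union bound, with probability at least $1-2/M$,
$$\Big\|\sum_{j\le K}\hat m_je_j-\mu_P\Big\|_P\le R_K\quad\text{for all }K\le M.$$
Choose $K\le M$ minimizing $R_K$, and let $\hat r$ be the minimum. Project the corresponding estimate pointwise onto the unit ball, which cannot increase its error. The resulting pair is honest.

For each fixed $K$, $R_K\to\mathbb E_P\tau_K(Z)$ in probability. These limits tend to zero as $K\to\infty$, by dominated convergence. Hence $\hat r\to0$. ∎

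### B.4 Proof of Theorem 2.6

Fix $Q\in\mathcal N$. Combine the two samples into observations $\omega=(Y,Z,X',Y')$, with law $P=Q_{YZ}\otimes Q_{XY}$.

We give Algorithm 1 two families of functions, enumerated in one sequence. The first consists of the tests $T_n$, applied to $(x,Y,Z)$. The second consists of
$$T_A=\alpha+\min(\alpha,1-\alpha)\big(\mathbf 1_A(x,Y)-\mathbf 1_A(X',Y')\big),$$
where $A$ ranges over a countable generating algebra of $\mathcal X\times\mathcal Y$. Neither family depends on $Q$.

The law $Q\otimes Q_{XY}$ belongs to $\mathcal K(P)$. Conversely, take any member of $\mathcal K(P)$, and let $\tilde Q$ be its $(x,Y,Z)$-marginal. The constraints for $A$ and its complement force $\tilde Q_{XY}=Q_{XY}$. Hence $\tilde Q^\perp=Q$. Since the test does not detect $\tilde Q$, assumption (a) gives $\tilde Q=Q$.

It follows that $\Lambda_P(G)=\mathbb E_QG$ for every function $G(x,y,z)$ bounded by one. By Proposition 2.5, the interval $[-\hat\Lambda(-G),\hat\Lambda(G)]$ covers $\mathbb E_QG$ with probability at least $1-2M^{-2}$, and both endpoints converge to it.

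Now let $\Gamma=\phi\otimes\chi\otimes\psi$ and $\theta=\mathbb E_Q\Gamma$. In an orthonormal basis $(e_j)$ of the tensor product, let $\Gamma_j$ be the coordinates and $\tau_K=\|\Gamma-\Pi_K\Gamma\|$. With probability at least $1-3/M$, for all $K\le M$, the estimate $\sum_{j\le K}\hat\Lambda(\Gamma_j)e_j$ is within
$$\sum_{j\le K}|\hat\Lambda(\Gamma_j)+\hat\Lambda(-\Gamma_j)|+|\hat\Lambda(\tau_K)|$$
of $\theta$. Minimizing over $K$ as in Section B.3 gives an estimate $\hat\theta$ with an honest radius $R\to0$.

Finally, fit a universally consistent $\hat\mu$. Average $\phi(X)\otimes\chi(Y)\otimes\hat\mu(Y)$ over $M$ fresh pairs to obtain $\hat\beta$, and let $\beta$ be its mean given $\hat\mu$. Then $\|\hat\beta-\beta\|\le M^{-1/4}$ except with probability $M^{-1/2}$. Since $Q$ is conditionally independent, $b_Q(\hat\mu)=\theta-\beta$. Therefore
$$\hat r=\|\hat\theta-\hat\beta\|+R+M^{-1/4}$$
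bounds $\|b_Q(\hat\mu)\|$ except with probability $3/M+M^{-1/2}$. On the same event, $\hat r\le\|\hat\mu-\mu_{Q_{YZ}}\|_{Q_{YZ}}+2R+2M^{-1/4}$, which tends to zero in probability. ∎

## C Proofs of the sample complexity bounds

### C.1 Proof of Theorem 2.7

The objective is continuous on a compact set and measurable in the data, so a measurable minimizer exists. Write $m_i=m_P(Y_i)$ and $e_i=h(Z_i)-m_i$. Use the normalized inner product $\langle u,v\rangle=M^{-1}\sum_iu_iv_i$. Comparing the objective at $\hat v$ and at $m$ gives
$$\|\hat v-m\|^2\le\big[2\langle e,\hat v\rangle-4\bar U_T(\hat v)\big]-2\langle e,m\rangle+4\bar U_T(m).$$

We have $\mathbb E\langle e,m\rangle=0$. Signs drawn with mean $m_P(Y)$ define a null, so $\mathbb E\bar U_T(m)\le\alpha$.

The bracket is an average of values of $U_F(x)$, for $F=2x_1e_1-4T$. It is thus at most $\max_xU_F(x)$. For every $Q$ with marginal $P$,
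$$\mathbb E_QF=2D(Q)-4\mathbb E_QT\le2\epsilon,$$
because either $D(Q)<\epsilon$, or $\mathbb E_QT\ge1/2$ and $D(Q)\le1$. Apply Lemma A.2 with $q=2$ and $\ell=12$, noting that $36\sqrt{\log2}<30$. ∎

### C.2 Proof of Theorem 2.8(i)

Suppose $\hat m$ has risk at most $\epsilon$. With probability at least $0.9$, its conditional $L^1(P)$ error is at most $10\epsilon$. On $B=\lceil40/\epsilon^2\rceil$ fresh triples, the average of $X(h(Z)-\hat m(Y,Z))$ is within $\epsilon$ of its conditional mean with probability at least $0.9$. It is therefore within $11\epsilon$ of $D(Q)$ with probability at least $0.8$. Rejecting when it exceeds $11\epsilon$ proves the first inequality.

For the second, majority voting gives a test with both errors at most $\epsilon$ on $n=O(n_{\rm test}(\epsilon)\log(1/\epsilon))$ triples. Take $M=\lceil30^4n^3\epsilon^{-4}\rceil$. Theorem 2.7 then gives mean squared error at most $7\epsilon$.

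To evaluate at a fresh pair, insert it among $M-1$ holdout pairs, and average its fitted value over the $M$ possible positions. By Jensen's inequality, the $L^1$ risk is at most $\sqrt{7\epsilon}\le3\sqrt\epsilon$. ∎

### C.3 Proof of Theorem 2.8(ii)

As above, take a test on $n=O(n_{\rm test}(\epsilon)\log(1/\epsilon))$ triples with both errors at most $\epsilon$. We first bound the Bayes risk for an arbitrary finitely supported prior on $\mathcal P$.

*Step 1: a short hint determines the regression.* Round $m_P$ to a function $v_P$ with values in a fixed grid of $q=\lceil1/\epsilon\rceil$ points, so that $|v_P-m_P|\le\epsilon$. Draw $P$ from the prior, draw $\omega_i=(Y_i,Z_i)$ i.i.d. from $P$, and set $V_i=v_P(Y_i)$.

Apply Lemma A.1 to the exchangeable sequence $(V_i,\omega_i)$, with $L=\lceil n^2\epsilon^{-2}\log q\rceil$. This gives $k$, $\Xi$, $I$ and $\kappa_\Xi$, with divergence at most $\epsilon^2$. Suppressing $\Xi$ from the notation, define
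$$\bar v(\omega)=\sum_vv\,\kappa(v\mid\omega),\qquad s(v,\omega)=\operatorname{sign}(\bar v(\omega)-v),$$
$$\bar s(\omega)=\sum_vs(v,\omega)\,\kappa(v\mid\omega),\qquad u(v,\omega)=\tfrac12\big(s(v,\omega)-\bar s(\omega)\big).$$
For $i\in I$, draw independent signs $X_i$ with means $u(V_i,\omega_i)$, and run the test on this block.

If the $V_i$ were conditionally independent with laws $\kappa(\cdot\mid\omega_i)$, the $X_i$ would be fair coins independent of $\omega_I$. That is a mixture of nulls. By Pinsker's inequality, the actual rejection probability is therefore at most $2\epsilon$.

Given $(P,\Xi)$, however, the block is i.i.d. from a law $Q_{P,\Xi}$ with marginal $P$. The power guarantee gives
$$\Pr\big(D(Q_{P,\Xi})\ge\epsilon\big)\le\frac{2\epsilon}{1-\epsilon}\le4\epsilon .$$
Since $D\le1$, we get $\mathbb ED(Q_{P,\Xi})\le5\epsilon$.

At the point $k+1$, both $u$ and $\bar v-V$ have mean zero given $(\Xi,\omega)$. Consequently,
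$$\mathbb ED(Q_{P,\Xi})+\epsilon\ge\mathbb E[u\,(h(Z)-V)]=\mathbb E[u\,(\bar v-V)]=\tfrac12\mathbb E|\bar v-V|.$$
Thus $\mathbb E|\bar v(Y,Z)-m_P(Y)|\le13\epsilon$. Put $g_\Xi(y)=\int\bar v(y,z)\,\nu(dz\mid y)$. Overlap yields
$$\mathbb E\|g_\Xi-m_P\|_P\le13\epsilon/c .$$

*Step 2: removing the hint.* The values $V_1,\dots,V_k$ are not observed, but there are at most $q^L$ possibilities. From $\omega_1,\dots,\omega_k$ we can therefore form a list $g_1,\dots,g_N$ that contains $g_\Xi$, with $N\le q^L$.

We select from the list by the minimum distance method of Yatracos (1985). Let $w_{ab}=\operatorname{sign}(g_a-g_b)$. On $M'$ fresh pairs, choose $\hat g$ in the list to minimize
$$\max_{a,b}\Big|\frac1{M'}\sum_iw_{ab}(Y_i)\big(g(Y_i)-h(Z_i)\big)\Big|.$$
Let $\xi$ be the largest deviation of these $N^3$ averages from their means. Hoeffding's maximal inequality gives $\mathbb E\xi\le2\sqrt{2\log(2N^3)/M'}$.

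The criterion at $g_\Xi$, and hence at $\hat g$, is at most $\|g_\Xi-m_P\|_P+\xi$. Taking $w=\operatorname{sign}(\hat g-g_\Xi)$, and expectations over a fresh pair,
$$\|\hat g-g_\Xi\|_P=\mathbb E[w(\hat g-h)]-\mathbb E[w(g_\Xi-h)]\le2\|g_\Xi-m_P\|_P+2\xi .$$
With $M'=O(L\epsilon^{-2}\log q)$, we have $2\mathbb E\xi\le\epsilon$. Since $c\le1$, the Bayes risk of $\hat g$ is at most $39\epsilon/c+\epsilon\le40\epsilon/c$. The sample size
$$M=L+M'=O\big(n_{\rm test}(\epsilon)^2\epsilon^{-4}\log^4(1/\epsilon)\big)$$
does not depend on the prior.

*Step 3: from priors to the worst case.* Let $\lambda$ be a dominating probability measure. The $[-1,1]$-valued estimators that do not inspect $Z$ form the unit ball of $L^\infty(\lambda^M\otimes\lambda_Y)$, which is convex and weak-* compact.

For each $P$, the risk is a supremum of weak-* continuous affine functions of the estimator. It is therefore convex and lower semicontinuous. The Bayes risk is affine in the prior. Under these conditions, the minimax theorem of Fan (1953) allows us to exchange the minimum over estimators with the supremum over finitely supported priors. A single estimator thus has risk at most $40\epsilon/c$ throughout $\mathcal P$.

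Optimality of the exponent was shown in Section 4.2. ∎

### C.4 Proof of Theorem 2.9

*Upper bound.* Fit $\hat m$ with risk at most $\epsilon/40$. Its conditional error is at most $\epsilon/4$ with probability at least $0.9$. Take $O(\epsilon^{-2}\log(2K))$ fresh triples. By Hoeffding's inequality, with probability at least $0.9$, the following hold for all $\varphi\in\Phi$:

- the empirical risk is within $\epsilon/2$ of $R(\varphi)$;
- the average $\hat D(\varphi)$ of $\varphi(X)(h(Z)-\hat m(Y,Z))$ is within $\epsilon/4$ of its conditional mean.

Minimize the empirical risk subject to $|\hat D(\varphi)|\le\epsilon/2$. On the two events above, every invariant member of $\Phi$ is feasible, and every feasible member has residual covariance at most $\epsilon$ in absolute value. Both requirements follow.

*Lower bound.* Let $(W,Y,Z)$ be the triple to be tested, with $W\in\{\pm1\}$ and law $Q$. Using independent randomness, draw a sign $X$ with mean
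$$(1-\sigma/4)\,t(Y)+(\sigma/4)\,W.$$
Since $\sigma\le1$, we have $\operatorname{Cov}(X,t(Y))\ge\sigma/2$. Hence $\mathbb E[t(Y)\mid X]$ has risk at most $\operatorname{Var}t(Y)-\sigma^2/4$.

Take a grid of $\lceil4/\sigma\rceil$ points that approximates $[-1,1]$ to within $\sigma/4$. Let $\Phi$ contain all maps from $\{\pm1\}$ to this grid. Rounding the conditional mean adds at most $\sigma^2/16$ to its risk. Run the learner, write its output as $\hat\varphi(x)=a+bx$, and reject if $|b|<\sigma^2/16$.

If $Q$ is a null, every member of $\Phi$ is invariant. When the learner succeeds,
$$\operatorname{Var}t(Y)-2|b|\le R(\hat\varphi)\le\operatorname{Var}t(Y)-\sigma^2/8,$$
so the test accepts.

If $D(Q)\ge65\epsilon/\sigma^3$, the residual covariance of $\hat\varphi$ is $b\sigma D(Q)/4$. When the learner succeeds, this is at most $\epsilon$ in absolute value. Then $|b|\le4\sigma^2/65<\sigma^2/16$, so the test rejects. Both errors are at most $1/3$. ∎
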